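# Posterior Clumping of Support Vectors under the Silverman $g$-prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing the Silverman $g$-prior with a point mass turns the selection of support vectors in kernel regression into a Bayesian model choice problem. We ask where the posterior puts the support vectors when it is given more of them than the data require. For a kernel of Sobolev order $s$ on $p$-dimensional inputs, we prove that there is a transition at $s=p$. Below it the support vectors spread out. Above it they gather into clumps, and the Bayesian information criterion overstates their cost by the factor $s/p$. For periodic splines we determine exactly how many superfluous support vectors trigger the collapse. In the cubic case with a constant regression function, four support vectors stay apart and five collapse to a point. When there are true support vectors, two or more superfluous ones all gather at a single true one.

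## 1 Introduction

We consider the regression of responses $y_1,\dots,y_n$ on inputs $\mathbf x_1,\dots,\mathbf x_n$ in a $p$-dimensional domain $\mathcal X$. Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$ and norm $\|\cdot\|_K$. A sparse kernel model selects a subset $\gamma$ of the inputs, the *support vectors*, and uses a predictor $u+f$ with

$$f=\sum_{\mathbf t\in\gamma}\beta_{\mathbf t}K(\cdot,\mathbf t)\in V_\gamma:=\operatorname{span}\{K(\cdot,\mathbf t):\mathbf t\in\gamma\}.$$

The penalty $g\|f\|_K^2$ corresponds to a Gaussian prior on the coefficients with precision proportional to $g\mathbf K_{\gamma\gamma}$, where $\mathbf K_{\gamma\gamma}$ is the kernel matrix of the support vectors. This prior originates in [13], and it is also the subset-of-regressors approximation to a Gaussian process [9]. Zhang, Jordan and Yeung [19] named it the *Silverman $g$-prior*. They showed that Bayes factors between two fixed models are consistent and charge $\frac12\ln(n/g)$ per support vector, in line with the Bayesian information criterion (BIC). Methods that average over $\gamma$, or over the related inducing inputs, were developed in [18, 10, 15].

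In practice the number $m$ of support vectors is often set by the computing budget, and it may well exceed what the signal needs. One might expect the surplus to be distributed as under the prior. However, the term that BIC discards as a constant depends on the geometry of $\gamma$, and it is unbounded over the models of size $m$.

Clumping has been observed numerically when inducing inputs are *optimized* under the related fully independent training conditional (FITC) approximation [3, 5]. It is explained there by the input-dependent noise of that approximation, by numerical jitter, and by the fact that exact duplicates act as a single point. Our model has none of these features. In a posterior, moreover, the small prior mass of a clump works against it. The analogous question for overfitted mixtures was answered by Rousseau and Mengersen [11], and departures from BIC in analytic singular models are the subject of [17, 4]. These results do not cover kernels of finite smoothness, and we know of no earlier theorem that decides whether superfluous support vectors clump.

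In this paper we give such theorems, together with the penalties that replace BIC. The mechanism is simple. Put $h=(g/n)^{1/(2s)}$. Roughly speaking, a superfluous support vector at distance $q\ge h$ from a crowd of others multiplies the marginal likelihood by $(h/q)^s$, and the prior probability of such a position is $q^p$. Small distances therefore win when $s>p$.

## 2 Main Results

As in [19], the model $\mathcal M_\gamma$ is

$$\mathbf y=u\mathbf 1_n+\mathbf K_\gamma\boldsymbol\beta_\gamma+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N_n(\mathbf 0,\sigma^2\mathbf I_n),\qquad \boldsymbol\beta_\gamma|\sigma\sim N_m\big(\mathbf 0,\sigma^2(g\mathbf K_{\gamma\gamma})^{-1}\big),$$

with $p(u,\sigma^2)\propto1/\sigma^2$. Here $\mathbf K_\gamma=[K(\mathbf x_i,\mathbf t)]$ is $n\times m$. We give $\gamma$ the uniform prior on subsets of size $m$, which is what any exchangeable prior becomes after conditioning on the size. Let $\bar{\mathbf K}_\gamma$ be $\mathbf K_\gamma$ with its columns centered. The marginal likelihood is proportional to $|\mathbf Q_\gamma|^{-1/2}R_\gamma^{-(n-1)/2}$, where

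$$\mathbf Q_\gamma=\mathbf I_n+g^{-1}\bar{\mathbf K}_\gamma\mathbf K_{\gamma\gamma}^{-1}\bar{\mathbf K}_\gamma',\qquad R_\gamma=\min_{u,\ f\in V_\gamma}\Big\{\sum_{i}(y_i-u-f(\mathbf x_i))^2+g\|f\|_K^2\Big\}.$$

The data are generated as $y_i=u_0+f_0(\mathbf x_i)+\epsilon_i$ with a fixed $\sigma$. Put $R_*=\sum_i(\epsilon_i-\bar\epsilon)^2$ and

$$L_\gamma=(R_*/R_\gamma)^{(n-1)/2},\qquad B_m=\binom nm^{-1}\sum_{|\gamma|=m}|\mathbf Q_\gamma|^{-1/2}L_\gamma .$$

Thus $B_m$ is the Bayes factor for "$m$ support vectors" versus the model in which $f_0$ is known. The posterior probability of a family of models is its share of $B_m$. We say that a property holds *a posteriori* if its posterior probability converges to one in probability.

Three conditions are assumed throughout.

* **Kernel.** $\mathcal X$ is $[0,1]^p$ or the torus $\mathbb T^p=\mathbb R^p/\mathbb Z^p$, and $K(\mathbf x,\mathbf x')=K_0(\mathbf x-\mathbf x')$. The Fourier transform of $K_0$, on $\mathbb R^p$ or $\mathbb Z^p$ respectively, lies between two positive multiples of $(1+|\boldsymbol\omega|^2)^{-s}$, where $s>p/2$. Hence $\mathcal H_K=H^s(\mathcal X)$ with equivalent norms.
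* **Design.** The inputs are at least $cn^{-1/p}$ apart, and every point of $\mathcal X$ is within $Cn^{-1/p}$ of an input. Distances are taken in the maximum norm.
* **Scales.** With $N=n/g$ and $h=N^{-1/(2s)}$, we have $g\le1$, $nh^p\to\infty$ and $mh^p\le n^{-\delta}$ for some $\delta>0$.

Here $h$ is the bandwidth of Silverman's equivalent kernel [12]. The choice $g=1$ is always allowed, and the choice $g=1/n$ of [19] is allowed when $s>p$.

We describe a finite set by its farthest-point ordering [6]. Let $\mathbf t_1$ be its point of smallest index, and let $\mathbf t_j$ be a point farthest from $\{\mathbf t_1,\dots,\mathbf t_{j-1}\}$, at distance $q_j$. The *radii* $q_2\ge\dots\ge q_m$ have two basic properties. The points $\mathbf t_1,\dots,\mathbf t_j$ are $q_j$-separated, and the whole set is covered by $j-1$ balls of radius $q_j$. In particular, $q_m$ is the smallest pairwise distance, and the diameter lies in $[q_2,2q_2]$.

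### 2.1 Inputs of Any Dimension

Write $\|f\|_n^2=n^{-1}\sum_if(\mathbf x_i)^2$. We say that $m_0\ge1$ support vectors *suffice* if there are a set $\gamma_0$ of $m_0$ inputs and an $f\in V_{\gamma_0}$ with

$$n\|f_0-f\|_n^2+g\|f\|_K^2\le m_0\ln n. \tag{1}$$

For a fixed true model with $k$ support vectors we may take $m_0=\max(k,1)$. For an arbitrary $f_0\in\mathcal H_K$ we may take $m_0=\lceil n^{p/(2s+p)}\rceil$, by interpolating at evenly spread inputs and using (3) and (4) below. Both $m$ and $m_0$ may grow with $n$. Put

$$\eta_n=m\ln\ln n+m_0\ln n .$$

**Theorem 1** *Assume (1), $m\ge2m_0$ and $s\ne p$. Let $\rho=m^{-1/p}$ if $s<p$, and $\rho=h$ if $s>p$. There is a constant $C$, not depending on $m$, $m_0$ or $g$, such that a posteriori*

$$\Delta(\gamma):=\sum_{j=2}^m\Big|\ln\frac{q_j}{\rho}\Big|\le C\eta_n .$$

The two values of $\rho$ differ by a factor of at least $n^{\delta/p}$. Suppose that $m\ge m_0\ln n$, and fix $\xi>0$. Then all but $\xi m$ of the radii equal $\rho$ up to a power of $\ln n$. For $s<p$ this is the spacing of $m$ evenly spread points. For $s>p$ it means that all $m$ support vectors fit into $\xi m+1$ balls of radius about $h$.

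Suppose instead that $m$ and $m_0$ are fixed and $s>p$. Then at most $C'm_0$ radii exceed $\sqrt h$. *The support vectors occupy a bounded number of sites, however large the budget $m$ is.*

A Matérn kernel of smoothness $\nu$ has $s=\nu+p/2$, so its transition is at $\nu=p/2$. For example, the Matérn-$5/2$ kernel clumps when $p\le4$ and spreads when $p\ge6$. The same transition appears in the marginal likelihood.

**Theorem 2** *Assume (1) and $m\ge2m_0$, and let $\theta=\min(1,s/p)$. With $C$ as above and with probability tending to one,*

$$\big|\ln B_m-\theta m\ln(mh^p)\big|\le C\eta_n .$$

For large fixed $m$, the charge per support vector is therefore $\min\{\frac12,\frac p{2s}\}\ln N$. When $s>p$ this is smaller than the charge $\frac12\ln N$ that [19] found for each individual model.

### 2.2 Periodic Splines

We now let $\mathcal X=\mathbb T$ and take $s$ to be an integer. This covers periodic splines of degree $2s-1$. We fix $m$ and assume $1/n\le g\le1$. Define

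$$e_j=\min\{(j-s+\tfrac12)_+,\ s\},\qquad S_m=\sum_{j=0}^{m-1}e_j,\qquad \Phi_m(a)=(m-1)a+\sum_{j=0}^{m-1}(\tfrac12-e_ja)_+ .$$

Let $\Lambda_m$ be the minimum of the convex function $\Phi_m$ over $a\ge0$, and let $A_m$ be the set of minimizers. We write $\approx$ for equality up to a factor $(\ln n)^{\pm C}$.

**Theorem 3** *Let $f_0=0$ and $m\ge2$.*

*(i) We have $\ln B_m=-\Lambda_m\ln N+O_P(\ln\ln n)$. A posteriori, there is an $a\in A_m$ such that all distances between support vectors are $\approx N^{-a}$.*

*(ii) If $S_m<m-1$, the support vectors stay apart: for every sequence $r_n\to0$, a posteriori $q_m>r_n$.*

*(iii) If $S_m\ge m-1$, they collapse to a point: for every $r>0$, a posteriori $\operatorname{diam}\gamma<r$.*

For $s=1$ there is never a collapse. For $s=2,3,4$ it occurs exactly when $m\ge5,7,8$ respectively. For $s\ge2$ and all large $m$, the clump has width $\approx h$ and $\Lambda_m=\frac{m-1}{2s}+\frac{3s}4$. In the cubic case $s=2$, the sequence $e_j$ is $0,0,\frac12,\frac32,2,2,\dots$, and

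$$\Lambda_m=\min\Big\{\frac m2,\frac{m+5}4\Big\},\qquad A_5=[0,\tfrac14],\qquad A_m=\{\tfrac14\}\ \text{ for } m\ge6. \tag{2}$$

True support vectors make the collapse begin earlier.

**Theorem 4** *Let $s=2$ and $f_0=\sum_{i=1}^k\alpha_iK(\cdot,\tau_i)$, where $k\ge1$, the $\tau_i$ are fixed and distinct, and the $\alpha_i$ are fixed and nonzero. Let $m=k+v$ with $v\ge0$. Then*

$$\ln B_m=-\frac m2\ln N-\frac k2\ln n+\ln b_v+O_P(\ln\ln n),$$

*where*

$$b_0=b_1=1,\qquad b_2=n^{1/12},\qquad b_3=n^{3/14},\qquad b_v=n^{5/14}N^{(v-4)/4}\quad(v\ge4).$$

*If $v\ge2$, then a posteriori there is an index $i$ for which the following hold, up to powers of $\ln n$. Each $\tau_j$ with $j\ne i$ has one support vector within distance $n^{-1/2}$. The other $v+1$ support vectors all lie within $n^{-1/6}$ of $\tau_i$ if $v=2$, and within $n^{-1/7}$ of $\tau_i$ if $v\ge3$. If $v\ge5$, their mutual distances are $\approx h$.*

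## 3 Proofs

We begin with notation and five lemmas. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. They may depend on $m$ and $f_0$ only in the setting of Sec. 2.2.

We write $\|f\|$ for the $L^2(\mathcal X)$ norm, $\bar f$ for the average of $f$ over the inputs, and $\|\cdot\|_{-r}$ for the norm dual to $H^r(\mathbb R^p)$ or $H^r(\mathbb T^p)$. An element of $V_T$ has the form $f=K_0*\mu$ with $\mu=\sum_{\mathbf t\in T}\beta_{\mathbf t}\delta_{\mathbf t}$. We have $\|f\|_K\asymp\|\mu\|_{-s}$ and $\|f\|\le C\|\mu\|_{-2s}$, and on the torus $\|f\|\asymp\|\mu\|_{-2s}$. Throughout, $\chi$ is a smooth bump supported in $\{|\mathbf x|<1/2\}$ with $\chi(\mathbf 0)=1$.

Let $C\ge\lambda_1(T)\ge\lambda_2(T)\ge\cdots$ be the singular values of the inclusion of $(V_T,\|\cdot\|_K)$ in $L^2(\mathcal X)$. By the minimax principle they increase when $T$ is enlarged. Put

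$$W(T)=\prod_j\big(1+N\lambda_j(T)^2\big)^{-1/2}.$$

We use two standard inequalities for $f\in\mathcal H_K$. If $T$ is $q$-separated and $q\le1$, then

$$q^p\sum_{\mathbf t\in T}f(\mathbf t)^2\le C\big(\|f\|^2+q^{2s}\|f\|_K^2\big). \tag{3}$$

This follows by rescaling the Sobolev embedding to disjoint cubes of side $q/3$, one containing each point, and summing. In the other direction, the sampling inequality of [1] gives, under our design condition and for large $n$,

$$\|f\|^2\le C\big(\|f\|_n^2+n^{-2s/p}\|f\|_K^2\big). \tag{4}$$

**Lemma 1** *For $f\in\mathcal H_K$,*

$$\|f\|_K^2+N\|f\|_n^2\asymp\|f\|_K^2+N\|f\|^2, \tag{5}$$

*and $c^mW(\gamma)\le|\mathbf Q_\gamma|^{-1/2}\le C^mN^{1/2}W(\gamma)$. In the setting of Sec. 2.2, if $f\in V_T$ with $|T|$ bounded, then (5) also holds with $\|f-\bar f\|_n$ in place of $\|f\|_n$. In that setting $|\mathbf Q_\gamma|^{-1/2}\asymp W(\gamma)$.*

**Proof** Since $Nn^{-2s/p}\to0$, (5) follows from (3) and (4). Now $|\mathbf Q_\gamma|$ is the determinant on $V_\gamma$ of the form $\|f\|_K^2+N\|f-\bar f\|_n^2$ relative to $\|f\|_K^2$. Removing the centering adds the rank-one form $N\bar f^2\le CN\|f\|_K^2$. This multiplies the determinant by a factor in $[1,1+CN]$, so the second claim follows from (5).

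On the circle, some arc of length $1/|T|$ avoids $T$. Let $\phi$ be a smooth bump on that arc with integral one, and solve $K_0*\psi=\phi$. Then $\|\psi\|\le C$, $\int\psi\ge c$, and $\int f\psi=\mu(\phi)=0$. Hence $c|\bar f|\le|\int(f-\bar f)\psi|$, and so $\|f\|\le C\|f-\bar f\|$. Applying (5) to $f-\bar f$ and using $\|f-\bar f\|_K\le C\|f\|_K$ gives the remaining claims. ∎

Part (i) of the next lemma rests on a Bernstein inequality of a known type [16, 14]. We include a short proof.

**Lemma 2** *(i) For $j\ge2$, $\lambda_j(T)\ge cq_j^s$. (ii) There is a constant $j_0$ such that, if $T$ lies in a cube of side $\ell\le1$, then $\lambda_j(T)\le C\ell^sj^{-s/p}$ for $j>j_0$.*

**Proof** (i) Let $q=q_j$, $T_j=\{\mathbf t_1,\dots,\mathbf t_j\}$ and $f\in V_{T_j}$. The function $\sum_{T_j}f(\mathbf t)\chi((\cdot-\mathbf t)/q)$ agrees with $f$ on $T_j$. Its squared $H^r$ norm is at most $Cq^{p-2r}\sum_{T_j}f(\mathbf t)^2$ for integers $r\ge0$, and hence for $r=s$ by interpolation. Since $f$ is the interpolant of minimal norm, (3) with separation $\varepsilon q$ gives

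$$\|f\|_K^2\le Cq^{p-2s}\sum_{T_j}f(\mathbf t)^2\le C\varepsilon^{-p}q^{-2s}\|f\|^2+C\varepsilon^{2s-p}\|f\|_K^2 .$$

For a small constant $\varepsilon$ the last term can be absorbed. Thus $\|f\|\ge cq^s\|f\|_K$ on a subspace of dimension $j$.

(ii) Take a compactly supported orthonormal wavelet basis of regularity greater than $2s$. For $r\in\{s,2s\}$, $\|\mu\|_{-r}^2$ is equivalent to the sum of the squared coefficients of $\mu$, with weight $2^{-2ir}$ at level $i$ [8]. If $2^i\ell\ge1$, at most $C_0(2^i\ell)^p$ scaling functions of level $i$ meet the cube. When $\mu$ annihilates these, its coefficients below level $i$ vanish, and so $\|\mu\|_{-2s}\le C2^{-is}\|\mu\|_{-s}$. Therefore $\lambda_j\le C2^{-is}$ whenever $j>C_0(2^i\ell)^p$. For $j>2^pC_0$, take the largest such $i$. ∎

Let $\mathbf H_\gamma$ be the projection onto a nonrandom subspace of $\mathbf 1_n^\perp$ of dimension $d$ that contains the columns of $\bar{\mathbf K}_\gamma$ and the centered vector of values of $f_0$. We take $d=m$ if $f_0=0$, and $d=m+1$ otherwise. Let $M_\gamma$ be the value of $R_\gamma$ when $\boldsymbol\epsilon=\mathbf 0$. Split the residual along $\mathbf H_\gamma$ and use $\|\mathbf a+\mathbf b\|^2\ge\frac12\|\mathbf a\|^2-\|\mathbf b\|^2$. This gives

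$$R_\gamma\ge R_*-\|\mathbf H_\gamma\boldsymbol\epsilon\|^2,\qquad R_\gamma\ge R_*-2\|\mathbf H_\gamma\boldsymbol\epsilon\|^2+\tfrac12M_\gamma. \tag{6}$$

Let $\mathcal E$ be the event that $\frac12\le R_*/(n\sigma^2)\le2$ and that $\|\mathbf H_\gamma\boldsymbol\epsilon\|^2\le8\sigma^2d\ln n$ for every $\gamma$. Since $\mathrm P(\chi^2_d>x)\le2^{d/2}e^{-x/4}$, a union bound gives $\mathrm P(\mathcal E)\to1$.

**Lemma 3** *If $0<x\le n/(4d)$, then*

$$\mathrm E\big[L_\gamma;\ \mathcal E,\ \|\mathbf H_\gamma\boldsymbol\epsilon\|^2\le\sigma^2dx\big]\le(4ex)^{d/2}.$$

*For any nonrandom weights $w_\gamma\ge0$, with probability tending to one, $\sum_\gamma w_\gamma L_\gamma\le(\ln n)^{m+1}\sum_\gamma w_\gamma$.*

**Proof** The variable $Z=\|\mathbf H_\gamma\boldsymbol\epsilon\|^2/R_*$ has the $\mathrm{Beta}(\frac d2,\frac{n-1-d}2)$ distribution, and $L_\gamma\le(1-Z)^{-(n-1)/2}$ by (6). On the stated event $Z\le b:=2dx/n\le\frac12$. The expectation is therefore at most

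$$\frac{\Gamma(\frac{n-1}2)}{\Gamma(\frac d2)\Gamma(\frac{n-1-d}2)}\int_0^b\frac{z^{d/2-1}\,dz}{(1-z)^{d/2+1}}\le\frac{(n/2)^{d/2}}{\Gamma(\frac d2+1)}\Big(\frac b{1-b}\Big)^{d/2}\le(4ex)^{d/2}.$$

Since $m\le n^{1-\delta}$ for large $n$, we may take $x=8\ln n$. Markov's inequality then gives the second claim. ∎

The last two lemmas concern the setting of Sec. 2.2.

**Lemma 4** *Let $r\ge1$ be an integer, let $|T|$ be bounded, and let $x\notin T$. Let $d_1\le d_2\le\cdots$ be the distances from $x$ to the points of $T$, with $d_l=1$ for $l>|T|$. The $\|\cdot\|_{-r}$-distance from $\delta_x$ to the measures supported on $T$ is $\asymp d_1\cdots d_{r-1}d_r^{1/2}$.*

**Proof** The distance is the supremum of $\phi(x)$ over those $\phi$ in the unit ball of $H^r$ that vanish on $T$. Lift $T$ to $[x-\frac12,x+\frac12]$ and list its points $z_1,z_2,\dots$ by distance from $x$. With $l=\min(r,|T|)$, Newton's formula gives

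$$\phi(x)=\phi[x,z_1,\dots,z_l]\prod_{i\le l}(x-z_i).$$

If $l<r$, the divided difference is bounded. If $l=r$, it equals $(\phi^{(r-1)}(\xi)-\phi^{(r-1)}(\xi'))/((r-1)!\,\ell)$, where $\ell\ge d_r$ is the span of the nodes and $|\xi-\xi'|\le\ell$. By the Cauchy–Schwarz inequality this is at most $Cd_r^{-1/2}$, which proves the upper bound.

For the lower bound, take $\phi(z)=\chi((z-x)/d_r)\prod_{i\le\min(r-1,|T|)}(z-z_i)$. This function vanishes on $T$, and its $H^r$ norm is at most $Cd_r^{-1/2}$. ∎

For $\rho\le1$, call $T$ a *$\rho$-clump* if its points can be listed along an arc with consecutive gaps in $[\frac\rho{8m},\frac\rho{4m})$. Part (ii) below is an estimate of the flat-limit type; compare [2].

**Lemma 5** *Let $T$ have $r\le m$ points, with radii $q_i=N^{-a_i}$.*

*(i) For $0\le J\le r$, $\ W(T)\le CN^{-J/2}\prod_{i=2}^Jq_i^{-e_{J-i+1}}$.*

*(ii) If $T$ is a $\rho$-clump with $\rho=N^{-a}$, then $\rho^{r-1}W(T)\ge cN^{-\Phi_r(a)}$.*

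*(iii) If $r\ge2$, then $A_r\subset[0,\frac14]$ and*

$$W(T)\prod_{i=2}^rq_i\le CN^{-\Lambda_r-c\,\omega},\qquad\text{where }\ \omega=\min_{a\in A_r}\max_i|a_i-a|. \tag{7}$$

**Proof** (i) Let $T_J=\{t_1,\dots,t_J\}$. Then $W(T)\le N^{-J/2}\prod_j\lambda_j(T_J)^{-1}$. The product $\prod_j\lambda_j(T_J)$ is the ratio of the volumes that the functions $K(\cdot,t_j)$ span in $L^2$ and in $\mathcal H_K$. Compute both volumes by Gram–Schmidt, and apply Lemma 4 with orders $2s$ and $s$. This yields

$$\prod_j\lambda_j(T_J)\asymp\prod_{j=2}^J\prod_{l=1}^{j-1}d_{j,l}^{\,e_l-e_{l-1}},$$

where $d_{j,l}$ is the distance from $t_j$ to its $l$th nearest predecessor. Among $t_j$ and its $l$ nearest predecessors, two points have index at most $j-l+1$. Hence $d_{j,l}\ge q_{j-l+1}/2$. After this substitution, the exponent of $q_i$ telescopes to $e_{J-i+1}$.

(ii) It suffices to show that $\lambda_{j+1}\le C\rho^{e_j}$, which is trivial for $j<s$. For $j\ge s$, restrict to the measures $\mu$ that annihilate polynomials of degree less than $j$ on the arc. These form a subspace of codimension $j$. On it, Taylor's theorem gives $\|\mu\|_{-2s}\le C\rho^{\min(j,\,2s-1/2)}\max|\beta_t|$. Testing against a bump gives $\|\mu\|_{-s}\ge c\rho^{s-1/2}\max|\beta_t|$. The ratio of the two bounds is $C\rho^{e_j}$.

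(iii) Let $J(a)$ be the number of $j\in\{0,\dots,r-1\}$ with $e_ja\le\frac12$. If $a>0$ minimizes $\Phi_r$ and $J=J(a)$, then the left derivative $r-1-S_J$ is nonpositive. Thus $S_J\ge\max(J-1,1)$. This is impossible when $s=1$. When $s\ge2$, the sequence $e_j$ begins with at least two zeros followed by $\frac12,\frac32$, so $S_J$ must contain a further term. Therefore

$$e_{J(a)-1}\ge2\quad\text{and}\quad a\le\tfrac14\qquad\text{for } a\in A_r\setminus\{0\}. \tag{8}$$

By (i), the left side of (7) is at most $CN^{-\Psi}$, where

$$\Psi(a_2,\dots,a_r)=\sum_{i=2}^ra_i+\max_{0\le J\le r}\Big\{\frac J2-\sum_{i=2}^Je_{J-i+1}a_i\Big\},\qquad0\le a_2\le\dots\le a_r .$$

On constant vectors, $\Psi$ equals $\Phi_r$. In general, let $\bar a$ be the mean of the $a_i$, and let $J=J(\bar a)$. Put $c_i=e_{J-i+1}$ for $i\le J$ and $c_i=0$ otherwise. The $c_i$ are nonincreasing and sum to $S_J$, so

$$\Psi-\Phi_r(\bar a)\ge\bar a\sum_ic_i-\sum_ic_ia_i=\frac1{r-1}\sum_{i<i'}(c_i-c_{i'})(a_{i'}-a_i)\ge\frac{(c_2-c_r)(a_r-a_2)}{r-1}\ge0 .$$

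If $\bar a\in A_r\setminus\{0\}$, then $c_2\ge2>e_1\ge c_r$ by (8). If $\bar a=0$, all the $a_i$ vanish. Hence the minimum of $\Psi$ is $\Lambda_r$, and it is attained exactly at the constant vectors with value in $A_r$.

These vectors are thus the solution set of a finite system of linear inequalities, namely $\Psi\le\Lambda_r$ together with the ordering constraints. By Hoffman's theorem [7], the distance to such a set is at most a constant times the largest violation. Hence $\omega\le C(\Psi-\Lambda_r)$. ∎

### 3.1 Proof of Theorems 1 and 2

When $s=p$, set $\rho=h$. In all cases $m\rho^p(h/\rho)^s=(mh^p)^\theta$. Put $\kappa=\min(p,|s-p|)$.

(a) *Upper bound.* Lemma 2(i) gives $W(\gamma)\le C^m\prod_{j\ge2}\min\{1,(h/q_j)^s\}$. We claim that

$$W(\gamma)\,e^{\kappa\Delta(\gamma)}\le C^m\big(\rho^p(h/\rho)^s\big)^{m-1}\prod_{j=2}^mq_j^{-p}. \tag{9}$$

For $s\ge p$, this follows from $\min(1,x^{-s})e^{\kappa|\ln x|}\le x^{-p}$ with $x=q_j/\rho$. For $s<p$, we have $x^{-s}e^{\kappa|\ln x|}=x^{-p}\max(1,x)^{2\kappa}$. A packing argument gives $q_j\le Cj^{-1/p}$, so

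$$\prod_j\max(1,q_j/\rho)\le C^m(m^m/m!)^{1/p}\le C^m,$$

and (9) holds again.

Join each $\mathbf t_j$ to a nearest predecessor. This makes $\gamma$ a rooted tree with edge lengths $q_j$, and we sum over such trees as in a cluster expansion. There are at most $4^m$ rooted plane trees with $m$ vertices. For each input $\mathbf x$, the design condition gives $\sum_{\mathbf x_i\ne\mathbf x}|\mathbf x_i-\mathbf x|^{-p}\le Cn\ln n$. Summing over the positions of the vertices from the leaves to the root, we get

$$\sum_\gamma\prod_jq_j^{-p}\le4^mn(Cn\ln n)^{m-1}.$$

We also have $\binom nm\ge(n/m)^m$, $mh^p\ge1/n$ and $\ln N\le C\ln n$. Combining these facts with (9) and Lemmas 1 and 3 shows that, with probability tending to one,

$$\binom nm^{-1}\sum_\gamma|\mathbf Q_\gamma|^{-1/2}L_\gamma\,e^{\kappa\Delta(\gamma)}\le(mh^p)^{\theta m}e^{C_1\eta_n}. \tag{10}$$

(b) *Lower bound.* Fix a cube in $\mathcal X$ of side $\ell=m^{1/p}\rho\le1$. It contains at least $cn\ell^p$ inputs, and $n\ell^p/m\to\infty$. Consider the models $\gamma=\gamma_0\cup T$, where $T$ consists of $m-m_0$ further inputs from the cube. Their total prior probability is at least $n^{-m_0}(c\ell^p)^m$.

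By interlacing, $\lambda_{j+m_0}(\gamma)\le\lambda_j(T)$. Bound the first $m_0+j_0$ singular values by $C$ and the others by Lemma 2(ii). Since $jh^p\le\ell^p$ for $j\le m$, we obtain

$$W(\gamma)\ge n^{-Cm_0}\prod_{j=1}^mc\,(jh^p/\ell^p)^{s/p}\ge n^{-Cm_0}c^m(h/\rho)^{sm}.$$

The function in (1) belongs to all of these models. For all of them at once, therefore,

$$R_\gamma\le R_*+m_0\ln n+O_P\big(\sqrt{m_0\ln n}\big).$$

Hence $L_\gamma\ge n^{-Cm_0}$ with probability tending to one, and Lemma 1 gives

$$B_m\ge(mh^p)^{\theta m}e^{-C_2\eta_n}. \tag{11}$$

Theorem 2 follows from (10) and (11). The two bounds also show that the posterior mean of $e^{\kappa\Delta}$ is at most $e^{(C_1+C_2)\eta_n}$. When $s\neq p$ we have $\kappa>0$, and Markov's inequality gives Theorem 1. ∎

### 3.2 Proof of Theorem 3

Group the $r$-subsets of the inputs into *classes*, according to the dyadic intervals that contain their radii. There are $O((\ln n)^{r-1})$ classes. Placing the points along the tree of Sec. 3.1 shows that a class has at most $Cn^r\prod_jq_j$ members. Conversely, if $\rho\ge n^{-1/2}$, the inputs contain at least $cn^r\rho^{r-1}$ $\rho$-clumps of size $r$.

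(a) *Part (i).* Since $f_0=0$, we have $L_\gamma\ge1$. For $a\in A_m$, we have $N^{-a}\ge N^{-1/4}\ge n^{-1/2}$. By Lemmas 1 and 5(ii), the $N^{-a}$-clumps therefore contribute at least $cN^{-\Lambda_m}$ to $B_m$.

Fix $x\ge0$. By (7) and Lemma 3, with probability tending to one, the models with $\omega\ln N\ge x\ln\ln n$ contribute at most $C(\ln n)^{2m-cx}N^{-\Lambda_m}$. Taking $x=0$ gives the formula for $B_m$. Taking $x$ large gives the claim about distances, because all distances lie in $[q_m,2q_2]$.

The right derivative of $\Phi_m$ at zero is $m-1-S_m$. If $S_m>m-1$, then $0\notin A_m$, and (iii) follows from (i). The other cases need a sharper bound on the noise.

(b) *A bound that depends on the separation.* We claim that

$$\Xi:=\max_\gamma\frac{\|\mathbf H_\gamma\boldsymbol\epsilon\|^2}{\ln(2/q_m)}=O_P(1). \tag{12}$$

The models with $q_m<\sqrt h$ are handled by $\mathcal E$. Fix a dyadic $q\ge\sqrt h/2$, and consider the models with $q\le q_m<2q$. For $f\in V_\gamma$, Lemmas 1 and 2(i) give

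$$\|f\|_K^2+N\|f-\bar f\|_n^2\ge c(q/h)^{2s}\|f\|_K^2 .$$

Since $q/h\to\infty$, it follows that $\|f-\bar f\|_n^2\ge cq^{2s}\|f\|_K^2\ge cq^{4s}\|\boldsymbol\beta\|^2$, where the last step tests $\mu$ against a bump. Thus $\mathbf G_\gamma=\bar{\mathbf K}_\gamma'\bar{\mathbf K}_\gamma/n$ satisfies $\|\mathbf G_\gamma^{-1}\|\le Cq^{-4s}$.

Let $z(t)=n^{-1/2}\sum_i(\epsilon_i-\bar\epsilon)K(x_i,t)$, so that $\mathrm E\|z\|_{H^1}^2\le C$. Then $\|\mathbf H_\gamma\boldsymbol\epsilon\|^2=\mathbf z_\gamma'\mathbf G_\gamma^{-1}\mathbf z_\gamma$, where $\mathbf z_\gamma=(z(t))_{t\in\gamma}$. Both $z$ and $K_0$ lie in $H^1$, so they are Hölder continuous with exponent $\frac12$. Consequently, if the points of two of our models can be matched within distance $q^{16s}$, their values of $\|\mathbf H_\gamma\boldsymbol\epsilon\|^2$ differ by at most $C\|z\|_{H^1}^2$.

A net of this precision needs at most $Cq^{-16sm}$ models. The probability that $\|\mathbf H_\gamma\boldsymbol\epsilon\|^2>x\sigma^2\ln(2/q)$ for one of them is at most $Cq^{-16sm}(q/2)^{x/4}$. The sum over dyadic $q$ tends to zero as $x\to\infty$, which proves (12). By Lemma 3, for each fixed $x$,

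$$\mathrm E[L_\gamma;\ \mathcal E,\ \Xi\le x]\le C_x\big(\ln(2/q_m)\big)^{m/2}. \tag{13}$$

(c) *The case $S_m<m-1$.* Here $A_m=\{0\}$ and $\Lambda_m=m/2$, and the right side of (7) is $CN^{-m/2}q_m^c$. There are $O(i^m)$ classes with $q_m\asymp2^{-i}$. On the event in (13), the models with $q_m\le r_n$ therefore make an expected contribution to $B_m$ of at most

$$C_xN^{-m/2}\sum_{i:\ 2^{-i}\le2r_n}i^{3m/2}2^{-ci}=o(N^{-m/2}).$$

Since $B_m\ge cN^{-m/2}$, part (ii) follows on letting $x\to\infty$.

(d) *The case $S_m=m-1$.* Here $\Lambda_m=m/2$ and $A_m=[0,a^*]$ with $a^*>0$. The families of $2^{-i}$-clumps are disjoint for different $i$, so (a) gives $B_m\ge cN^{-m/2}\ln N$. Since $\omega\ge(a_m-a_2)/2$, the right side of (7) is at most $CN^{-m/2}(q_m/q_2)^c$. Summing as in (c), the models with $q_2\ge r/2$ contribute $O_P(N^{-m/2})$. This completes part (iii). ∎

### 3.3 Proof of Theorem 4

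(a) *Reduction to one true support vector.* If $k\ge2$, the middle third of each arc between consecutive $\tau_i$ contains an arc of length $c$ that avoids $\gamma$. Cutting at these arcs splits $\gamma$ into mutually $c$-separated groups $T_1,\dots,T_k$, with $T_i$ at distance at least $c$ from $\tau_j$ for $j\neq i$. If $k=1$, put $T_1=\gamma$.

Multiplication by smooth cutoffs shows that $\|\sum_i\mu_i\|_{-r}^2\asymp\sum_i\|\mu_i\|_{-r}^2$ when $\mu_i$ is supported on $T_i$ and $r\in\{2,4\}$. Hence

$$W(\gamma)\asymp\prod_iW(T_i). \tag{14}$$

Let $P(\tau,T)=d_1d_2d_3d_4^{1/2}$, with the distances from $\tau$ to $T$ defined as in Lemma 4. That lemma, applied to $\tau_i$ and the set $\gamma\cup\{\tau_j:j\ne i\}$, gives $\|f_0-f\|\ge cP(\tau_i,T_i)$ for every $f\in V_\gamma$. This is also true when $\tau_i\in\gamma$, since then $P=0$. Lemma 1, applied to $f_0-f$, now gives

$$M_\gamma\ge cnP(\tau_i,T_i)^2-C.$$

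Put $\zeta=n^{-1/2}\ln n$. If $P(\tau_i,T_i)>\zeta$ for some $i$, then (6) shows that $L_\gamma\le e^{-c(\ln n)^2}$ on $\mathcal E$. Such models are negligible, and the remaining ones have no empty group. By (14) and Lemma 3, those with group sizes $r_1,\dots,r_k$ contribute at most $(\ln n)^C\prod_iZ_{r_i}(\tau_i)$ to $B_m$, where

$$Z_r(\tau)=n^{-r}\sum_{|T|=r,\ P(\tau,T)\le\zeta}W(T).$$

The same bound holds with further restrictions imposed on the $T_i$ on both sides.

(b) *Upper bound.* Suppose that the constraint $P\le\zeta$ forces $d_1\le CD$ on a class, where $D\ge1/n$. Root the tree at the point nearest to $\tau$. The class then contributes at most $CD\prod_jq_j\cdot\max W$ to $Z_r$.

For $2\le l\le r$, any $l$ points of $T$ include two of index at most $r-l+2$. Hence $d_l\ge\max(d_1,q_{r-l+2}/2)$. This gives the following values of $D$, and Lemma 5(i) with $J=r$ gives the last column.

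| $r$ | $D$ | Contribution of a class, divided by $CN^{-r/2}$ |
|---|---|---|
| 1 | $\zeta$ | $\zeta$ |
| 2 | $\zeta/q_2$ | $\zeta$ |
| 3 | $\min\{\zeta^{1/3},\ \zeta/(q_2q_3)\}$ | $\min\{\zeta^{1/3}q_2^{3/2},\ \zeta q_2^{-1/2}\}$ |
| 4 | $\min\{\zeta^{2/7},\ \zeta/(q_2^{1/2}q_3q_4)\}$ | $\min\{\zeta^{2/7}q_2^{-1/2}q_3^{3/2},\ \zeta q_2^{-1}q_3^{-1/2}\}$ |

For $r=3$, the entry equals $\zeta^{5/6}\min(x^{3/2},x^{-1/2})$ with $x=q_2/\zeta^{1/3}$.

For $r=4$, use $\min(X,Y)\le\min(X,X^{1/4}Y^{3/4})$ and $q_3\le q_2$. The entry is then at most $\zeta^{4/7}\min(x,x^{-7/8})$ with $x=q_2/\zeta^{2/7}$.

For $r\ge5$, take $D=\min\{\zeta^{2/7},\zeta q_r^{-5/2}\}$. By (2) and (7), a class contributes at most

$$C\zeta^{2/7}N^{-(r+5)/4}\,N^{-c\omega}\min\{1,(\zeta^{2/7}/q_r)^{5/2}\}. \tag{15}$$

Summing over classes gives, for every $r\ge1$,

$$Z_r(\tau)\le(\ln n)^CN^{-r/2}n^{-1/2}b_{r-1}. \tag{16}$$

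The successive increments of $\ln b_v/\ln n$ are $0,\frac1{12},\frac{11}{84},\frac17$, followed by the constant value $\frac{\ln N}{4\ln n}\ge\frac14$. They are nondecreasing, so

$$b_vb_{v'}\le n^{-1/12}b_{v+v'}\qquad(v,v'\ge1). \tag{17}$$

Together, (16) and (17) give the required upper bound on $B_m$.

(c) *Lower bound.* Give $\tau_1$ a group of size $v+1$, and give every other $\tau_i$ a group of size one. For a group of size $r$ at $\tau$, set

$$D=n^{-1/\min(2r,7)},\qquad \rho=D\ \text{ if } r\le4,\qquad \rho=h\ \text{ if } r\ge5 .$$

Then $n^{-1/2}\le\rho\le D$. Let the group range over the $\rho$-clumps within distance $D$ of $\tau$. There are at least $cn^rD\rho^{r-1}$ of them. Since $\rho\ge h$ when $r\ge2$, Lemma 5(ii) gives

$$D\rho^{r-1}W(T)\ge cN^{-r/2}D\rho^{\,r-1-S_r}=cN^{-r/2}n^{-1/2}b_{r-1}. \tag{18}$$

We next check that these models fit the signal. Let $\mu(\phi)$ be the value at $\tau$ of the polynomial that interpolates $\phi$ at the first $\min(r,4)$ points of the clump. The remainder estimate in the proof of Lemma 4 gives

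$$\|\delta_\tau-\mu\|_{-4}\le CD^{\min(r,7/2)}=Cn^{-1/2}.$$

On the unit ball of $H^2$, the divided differences of orders $0,1,2,3$ over the clump are bounded by $C$, $C$, $C\rho^{-1/2}$ and $C\rho^{-3/2}$ respectively. Newton's formula therefore gives

$$g\|\mu\|_{-2}^2\le Cg\big(1+D^4/\rho+D^6/\rho^3\big)\le C .$$

The last step is clear when $\rho=D$. When $\rho=h$, it follows from $g=nh^4$, $h\le D$ and $nD^7=1$.

Multiply these measures by the $\alpha_i$ and add them. By (5), we obtain a nonrandom $f_\gamma\in V_\gamma$ with $n\|f_0-f_\gamma\|_n^2+g\|f_\gamma\|_K^2\le C$. Thus $R_\gamma\le R_*+C+|U_\gamma|$, where $U_\gamma$ is a centered Gaussian variable of bounded variance. On $\mathcal E$ this gives $\ln L_\gamma\ge-C(1+|U_\gamma|)$.

The average of $|U_\gamma|$ over our family has bounded expectation. By Jensen's inequality, the average of $L_\gamma$ is therefore at least $e^{-O_P(1)}$. With (14) and (18) we obtain

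$$B_m\ge e^{-O_P(1)}N^{-m/2}n^{-k/2}b_v, \tag{19}$$

which completes the formula for $B_m$.

(d) *The configuration.* By (16), (17) and (19), the models in which two groups have more than one point have posterior probability $O_P\big(n^{-1/12}(\ln n)^C\big)$. Each singleton group lies within $\zeta$ of its $\tau_j$.

Consider the remaining group, of size $r=v+1\ge3$. Its nearest point is within $\zeta^{1/3}$ of $\tau_i$ if $r=3$, and within $\zeta^{2/7}$ if $r\ge4$. It remains to control the radii.

* For $r=3$ and $r=4$, the bounds in (b) decay as a power of $q_2/\zeta^{1/3}$ and of $q_2/\zeta^{2/7}$ respectively.
* For $r=5$, we have $N^{-c\omega}\le(q_5/q_2)^{c/2}$, so (15) decays as a power of $q_2/\zeta^{2/7}$.
* For $r\ge6$, we have $A_r=\{\frac14\}$, so (15) decays as a power of $\max_j\max(q_j/h,\,h/q_j)$. Here $h\le n^{-1/4}$.

In each case, the models for which the ratio exceeds a sufficiently large power of $\ln n$ are negligible compared with (19). This proves the remaining claims. ∎

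## 4 Conclusions

We have described how the Silverman $g$-prior spends a surplus of support vectors. It spreads them out when the Sobolev order of the kernel is below the input dimension, and it clumps them when the order is above. In the second case a larger budget buys few new locations, and the marginal likelihood of a model size no longer follows BIC, although that of each fixed model does. For periodic splines we have found the exact number of support vectors at which the collapse begins, and the exact coefficient of the penalty.

Our results leave open the geometry at $s=p$ for growing $m$, the number of clumps and the critical budget when $p\ge2$, and the exact logarithmic factors.
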